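# The Price of Protection Against Reconstruction in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy with a large parameter $\varepsilon$ prevents reconstruction of a user's record as long as $\varepsilon$ stays below the record's entropy $H$. Private gradient methods, however, lose a factor $d/\varepsilon$ in sample size, and modern models have far more parameters $d$ than a record has bits. We show that the dependence on $d$ can be removed, and we determine the price that remains. Suppose the server knows a reference distribution within relative entropy $\rho$ of the population. Then it can turn the usual private gradients of $n$ users into bounded stochastic gradients with bias $O((\rho/n\varepsilon)^{1/4})$, in any dimension and for any loss, convex or not. Using this, we find the minimax risk of convex learning, up to numerical constants, over *all* interactive local protocols that limit reconstruction, differentially private or not. For large models and $\rho=H$, the answer has a threshold. With order $\alpha^{-4}$ users, accuracy $\alpha$ is attainable while reconstruction has exponentially small probability. With fewer by a constant factor, there are losses for which every accurate protocol exposes order $\alpha^{-2}$ records, as many as a non-private learner needs in the clear.

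## 1 Introduction

In federated learning, users keep their records and send only model updates. Because an update can reveal the record behind it, Bhowmick, Duchi, Freudiger, Kapoor, and Rogers [8] propose to randomize it under local differential privacy with a *large* parameter $\varepsilon$. An onlooker whose prior chance of reconstructing a record is $e^{-H}$ then has chance at most $e^{\varepsilon-H}$ after seeing the update. Any $\varepsilon$ well below $H$ is therefore protective.

Their mechanism, PrivUnit, privatizes a unit vector in $\mathbb R^d$ with variance of order $d/\bar\varepsilon$ when $\varepsilon\le d$, where $\bar\varepsilon:=\min\{\varepsilon,\varepsilon^2\}$. Among unbiased mechanisms its variance is the smallest possible [1], and the factor $d/\bar\varepsilon$ is unavoidable for unrestricted populations [12].

These two guarantees pull against each other. Protection requires $\varepsilon\lesssim H$, while efficiency requires $\varepsilon\approx d$. A text message may carry a few hundred bits and be used to train a model with billions of parameters. We ask what protection against reconstruction costs in this regime, and whether differential privacy is the cheapest way to obtain it.

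To fix notation, users hold i.i.d. records $X_1,\dots,X_n\sim P$ in a space $\mathcal X$, and the server wishes to minimize
$$L(\theta):=\mathbb E_P[\ell(\theta;X)].$$
Norms are Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^d$, and all (sub)gradients of $\ell$ lie in $\mathbb B$. The server knows a reference distribution $\pi$, which plays the role of the base prior in [8]. We write $\rho\ge1$ for a bound on $D_{\rm kl}(P\|\pi)$. For $k$-bit records, the uniform distribution gives $\rho= k$ for every $P$. A good public model of the data gives a smaller value.

### 1.1 Our approach and results

Our first result changes only the server. Users send PrivUnit messages, in the Gaussian form of [1]. The server maps each message to a vector of norm at most $2$, and the root mean square bias of these vectors over the run is
$$O\big((\rho/n\bar\varepsilon)^{1/4}\big).$$
The bound does not involve $d$, and it holds however the queries are chosen (Theorem 1). It therefore applies to any gradient method that tolerates small bias. In particular, when $\varepsilon\asymp\rho$, smooth non-convex learning proceeds at the rate of non-private stochastic gradient descent (Corollary 1).

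Our second result determines the price of protection. Require only that the onlooker reconstruct, on average, at most a fraction $p$ of the records. Then the minimax excess risk of convex learning has order
$$\frac1{\sqrt n}+\min\left\{\frac1{\sqrt{np}},\ \sqrt{\frac d{nH}},\ \Big(\frac{\rho}{nH}\Big)^{1/4}\right\}\tag{1}$$
throughout the parameter range of Theorem 3. The three terms in the minimum come from three protocols:

1. Publish a random fraction, about $p$, of the records.
2. Run the method of [8] with $\varepsilon=H/4$.
3. Run that method with our server.

No other local protocol improves on these by more than a constant factor. The result covers both exact reconstruction and the approximate reconstruction of [8]. When $d$ is large, $p$ is small, and $\rho\asymp H$, every parameter but $n$ cancels and the rate is $n^{-1/4}$. In this regime, protection against reconstruction squares the number of users needed.

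### 1.2 Why the dimension is hard to remove

For a single fixed vector query on a finite domain, Bassily [7] obtains a locally private error of order $(\log|\mathcal X|\log n/n\varepsilon^2)^{1/4}$ for small $\varepsilon$. He uses the projection method of [20]; see also [9]. This is the closest upper bound we know. Gradient descent asks $\alpha^{-2}$ different queries, so answering each in this way takes order $\alpha^{-6}$ users. To do better, the server must carry information from one query to the next.

With a trusted curator, private multiplicative weights does this [16, 21]. Ghazi et al. [15] make it dimension-free for vector queries, and Liu et al. [19] start it from a public prior. We borrow their relative entropy potential. Those methods test every query against the whole dataset, whereas our server sees one noisy message per query. There is a second difficulty. A direct multiplicative update pays for the sampling noise in each record, which does not shrink as $\varepsilon$ grows. Our update pays only for the privacy noise, and this is what allows $\rho$ and $H$ to cancel in (1).

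The lower bounds of [6, 12] assume differential privacy or a similar information constraint, as does work on local privacy for labels [11]. Protection against reconstruction is weaker: it allows users to reveal all but $\log_2(1/p)$ bits of a uniform record. Work on memorization and reconstruction from a trained model [2, 4, 10, 18] concerns a learner's output. Our onlooker sees the transcript.

## 2 Privacy protections

### 2.1 Local protocols

A *local protocol* is a finite conversation on a public board. The board so far determines who writes next. A user's message may depend on the board, her record, and her private coins, and she may write many times. The server's coins are public, and its output $\hat\theta$ is a function of the final transcript $\tau$. Each message involves only one user's record and coins, so independent records remain independent conditionally on $\tau$.

A protocol is *$\varepsilon$-locally private* if changing one record changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. By Bayes' rule, the conditional law of each $X_i$ then satisfies
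$$e^{-\varepsilon}\le \frac{d\,\mathbb P(X_i\in\cdot\mid\tau)}{dP}\le e^{\varepsilon}.\tag{2}$$

### 2.2 Reconstruction

A reconstruction task is a family of sets $A_v\subset\mathcal X$. The guess $v$ succeeds on the record $x$ if $x\in A_v$.

**Definition 1.** The *exposure* of a protocol under $P$ is
$$\sup\ \frac1n\sum_{i=1}^n\mathbb P\big(X_i\in A_{v_i(\tau)}\big),$$
where the supremum is over all guessing rules $v_1,\dots,v_n$.

The definition in [8] asks for a small success probability given every transcript. Small exposure asks for this only on average, which makes our lower bound stronger. Our locally private protocols meet the stricter definition, by (2).

**Definition 2.** A task has *entropy $H$* under $\pi$ if both of the following hold.

(i) $\pi(A_v)\le e^{-H}$ for every $v$.

(ii) There is an even number $N\le e^{6H}$ of disjoint cells $C_1,\dots,C_N$, each contained in some $A_v$, that have equal $\pi$-mass and total mass at least $1/2$.

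Condition (ii) says that (i) does not greatly understate the difficulty of the task. Together they imply $N\ge e^H/2$.

Exact recovery of a uniform $k$-bit record has entropy $k\log 2$. The main example of [8] also fits. Let $f(X)$ be uniform on $\mathbb S^{k-1}$ under $\pi$, and let $A_v=\{x:\langle f(x),v\rangle\ge a\}$ for unit vectors $v$, with $a\le1/2$. This task has entropy $H=ka^2/2$ once $H$ exceeds a numerical constant.

Indeed, (i) is the spherical cap bound [3, Lemma 2.2]. For (ii), let $l=\lceil4ka^2\rceil\le k$. Split the event $\{\sum_{j\le l}|f_j|\ge a\sqrt l\}$ according to the signs of $f_1,\dots,f_l$. This gives $2^l\le e^{6H}$ cells of equal mass, and the normalized sign vector succeeds on each. To bound the total mass, write $f=G/\|G\|$ with $G$ standard normal. The event holds when $\sum_{j\le l}|G_j|\ge3l/4$ and $\|G\|\le3\sqrt k/2$. By Chebyshev's inequality, this has probability at least $1/2$ for large $l$.

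### 2.3 Privatizing vectors

We use the Gaussian form [1] of PrivUnit [8]. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Choose parameters as follows.

- If $\varepsilon\ge\log3$, set $\beta=1/2$ and define $\gamma\ge0$ by $\bar\Phi(\gamma)=1/(e^\varepsilon-1)$.
- If $\varepsilon<\log 3$, set $\beta=\tanh(\varepsilon/2)$ and $\gamma=0$.

Let $m=\phi(\gamma)/\bar\Phi(\gamma)$. Given $w\in\mathbb B$, draw $U=\pm w/\|w\|$ with probabilities $(1\pm\|w\|)/2$, using any direction if $w=0$. Independently draw $b\sim{\rm Bernoulli}(\beta)$. Draw $G\sim\mathsf N(0,I_d)$, conditioned on $\langle G,U\rangle\ge\gamma$ if $b=1$. Release $M(w)=G/(\beta m)$.

The fact we need is that the output is a bounded vector plus noise that is small in every fixed direction.

**Lemma 1.** *The mechanism $M$ is $\varepsilon$-locally private, and $\mathbb E M(w)=w$. There is a random vector $W$, defined jointly with $M(w)$, such that $\|W\|\le2$ and*
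$$\mathbb E\exp\langle u,M(w)-W\rangle\le\exp(\sigma^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^d,\qquad \sigma^2:=16/\bar\varepsilon.$$
*In particular, $\mathbb E\|M(w)\|^2\le8+32d/\bar\varepsilon$.*

Appendix A.1 contains the proof.

## 3 Denoising private updates

At step $t$, the server chooses a query $g_t:\mathcal X\to\mathbb B$, such as $g_t=\nabla\ell(\theta_t;\cdot)$. User $t$ replies with $Z_t=M(g_t(X_t))$. Each user speaks once, so the protocol is $\varepsilon$-locally private whatever the server does.

Let $\mathcal F_{t-1}$ be the server's information before it reads $Z_t$. The query $g_t$ may be any $\mathcal F_{t-1}$-measurable choice. For a distribution $Q$ on $\mathcal X$, write $Qg=\int g\,dQ$ and
$$\kappa(Q):=\left(\frac{1+D_{\rm kl}(Q\|\pi)}{n\bar\varepsilon}\right)^{1/4}.$$

### 3.1 Exponential weights over records

Picture each possible record $x$ as a gambler who bets that the server's residual will point in a direction $u(x)$. The server gives the bounded answer that leaves the gamblers poorest. The unobserved answer $W$ of Lemma 1 would keep their expected wealth from growing, so the server's answer does too. This is in the spirit of defensive forecasting [22]. As in [17], we mix over learning rates, so the server need not know $\rho$.

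Formally, let $\eta_j=j/(3\sigma\sqrt n)$ for $j=1,2,\dots$. The server keeps a measure $\nu_t$ on pairs $(x,j)$, starting from $\nu_0(dx,j)=2^{-j}\pi(dx)$. A *test* is a measurable map $u:\mathcal X\to3\mathbb B$. For a test $u$, define
$$F_t^u(v,z)=\int\exp\Big(\eta_j\langle u(x),z-v\rangle-\frac{j^2}{2n}\Big)\,d\nu_{t-1}(x,j),\qquad V_t^u(z)\in\mathop{\rm argmin}_{\|v\|\le2}F_t^u(v,z).\tag{3}$$
For bounded $v$ and $z$, the integrand is bounded uniformly in $(x,j)$. Hence $F_t^u$ is finite and continuous, and a measurable minimizer exists. The function is also convex in $v$.

Before reading $Z_t$, the server chooses tests $u_1,\dots,u_K$. Afterward it updates
$$a_t(x)=\frac1K\sum_{k=1}^K\big\langle u_k(x),Z_t-V_t^{u_k}(Z_t)\big\rangle,\qquad d\nu_t=\exp\Big(\eta_ja_t(x)-\frac{j^2}{2n}\Big)d\nu_{t-1}.\tag{4}$$

**Lemma 2.** *For any such choice of queries and tests, and every fixed distribution $Q$,*
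$$\frac1n\sum_{t=1}^n\mathbb E[Qa_t]\le24\,\kappa(Q)^2.$$

*Proof.* Let $|\nu_t|$ be the total mass of $\nu_t$, and let $W_t$ be the vector that Lemma 1 attaches to $Z_t$. Convexity of the exponential and minimality in (3) give
$$|\nu_t|\le\frac1K\sum_kF_t^{u_k}\big(V_t^{u_k}(Z_t),Z_t\big)\le\frac1K\sum_kF_t^{u_k}(W_t,Z_t).$$
Since $\sigma^2\eta_j^2\|u_k(x)\|^2/2\le j^2/(2n)$, Lemma 1 yields $\mathbb E[\,|\nu_t|\mid\mathcal F_{t-1},X_t]\le|\nu_{t-1}|$. Thus $\mathbb E\log|\nu_n|\le\log\mathbb E|\nu_n|\le0$.

Let $R=D_{\rm kl}(Q\|\pi)$, which we may assume finite. For bounded $h$, the Donsker–Varadhan inequality states that $\log\int e^h d\pi\ge Qh-R$. Keeping a single index $j$ in $|\nu_n|$ therefore gives
$$\log|\nu_n|\ge-j\log2-\frac{j^2}2+\eta_j\sum_tQa_t-R.$$
Take expectations and choose $j=\lfloor\sqrt{2R}\rfloor+1$. Then
$$\sum_t\mathbb E[Qa_t]\le3\sigma\sqrt n\Big(\frac Rj+\frac j2+\log2\Big)\le3\sigma\sqrt n\,(\sqrt{2R}+1.2)\le6\sigma\sqrt{n(1+R)}.$$
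Substituting $\sigma=4/\sqrt{\bar\varepsilon}$ finishes the proof. ∎

### 3.2 Bounded gradients with small bias

Lemma 2 controls the inner product of the bias with $Pu$. We would like $Pu$ to be the bias itself, but the bias depends on $u$ through (3). We break this circle by averaging a sequence of tests, each built from the errors of its predecessors. A similar device gives the expected fixed points of [23].

**Algorithm 1 (one user per step).** Let $K=\lceil9\sqrt{n\bar\varepsilon}\,\rceil$. At step $t$:

1. Set $u_1=0$. For $k=1,\dots,K$, define
$$r_k(x)=g_t(x)-\mathbb E_M\big[V_t^{u_k}(M(g_t(x)))\big],\qquad u_{k+1}=u_k+r_k/K.$$
2. Read $Z_t$ and output $\hat g_t=\frac1K\sum_{k}V_t^{u_k}(Z_t)$.
3. Update the weights by (4).

The expectation in step 1 is over the known mechanism alone and uses no knowledge of $P$. Since $\|r_k(x)\|\le3$, each $u_k$ is a test.

**Theorem 1.** *For every $d$, $\varepsilon>0$, $P$, and adaptive choice of queries, Algorithm 1 satisfies $\|\hat g_t\|\le2$. Its biases $b_t:=Pg_t-\mathbb E[\hat g_t\mid\mathcal F_{t-1}]$ satisfy*
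$$\frac1n\sum_{t=1}^n\mathbb E\|b_t\|^2\le49\sqrt{\frac{1+D_{\rm kl}(P\|\pi)}{n\bar\varepsilon}}.$$

*Proof.* The norm bound follows from (3). Now condition on $\mathcal F_{t-1}$. The record $X_t$ has law $P$ and $M$ is unbiased, so $Z_t-V_t^{u_k}(Z_t)$ has conditional mean $Pr_k$. Hence $b_t=\frac1K\sum_kPr_k$. Using $u_k=\frac1K\sum_{l<k}r_l$, we obtain
$$\mathbb E[Pa_t\mid\mathcal F_{t-1}]=\frac1{K^2}\sum_{l<k}\langle Pr_l,Pr_k\rangle=\frac12\Big(\|b_t\|^2-\frac1{K^2}\sum_k\|Pr_k\|^2\Big)\ge\frac12\Big(\|b_t\|^2-\frac9K\Big).$$
Lemma 2 with $Q=P$ bounds the average of $\mathbb E\|b_t\|^2$ by $48\kappa(P)^2+9/K$. This is at most $49\kappa(P)^2$. ∎

### 3.3 Minibatches and public corpora

Deployed systems send one query to many users at once. In that case the inner loop of Algorithm 1 is unnecessary, because the server can use the messages of a batch in turn as Frank–Wolfe steps. This version also tolerates a misspecified reference.

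**Algorithm 2 ($T$ rounds of $B$ users, $n=TB$).** In round $r$, send the query $g^{(r)}$ to $B$ new users and set $h_0=0$. For $i=1,\dots,B$:

1. Take the single test $u_i(x)=\frac iB\,(g^{(r)}(x)-h_{i-1})$.
2. Read the $i$th message, compute its minimizer $V_i$ from (3), and update by (4) with $K=1$.
3. Set $h_i=(1-\gamma_i)h_{i-1}+\gamma_iV_i$, where $\gamma_i=2/(i+1)$.

Output $\hat g^{(r)}=h_B$.

**Theorem 2.** *Let $Q$ be any fixed distribution with $\|Qg^{(r)}-Pg^{(r)}\|\le\Delta$ almost surely for all $r$. Then*
$$\frac1T\sum_{r=1}^T\mathbb E\|\hat g^{(r)}-Pg^{(r)}\|^2\le\frac{128}B+192\,\kappa(Q)^2+4\Delta^2.$$

*Proof.* Fix a round. Write $\mu=Pg^{(r)}$, $\mu'=Qg^{(r)}$, and $e_i=\|h_i-\mu'\|^2$. Both $h_{i-1}$ and $V_i$ have norm at most $2$, so $u_i$ is a test and
$$e_i\le(1-2\gamma_i)e_{i-1}+2\gamma_i\langle\mu'-h_{i-1},\mu'-V_i\rangle+16\gamma_i^2.$$
Use $2\langle\mu'-h_{i-1},\mu'-\mu\rangle\le e_{i-1}+\Delta^2$ and multiply by $i(i+1)$. This gives
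$$i(i+1)e_i\le(i-1)i\,e_{i-1}+2i\Delta^2+4B\langle Qu_i,\mu-V_i\rangle+64.$$
Summing over $i$,
$$e_B\le\Delta^2+\frac{64}{B+1}+\frac4{B+1}\sum_{i=1}^B\langle Qu_i,\mu-V_i\rangle.$$
The test $u_i$ is fixed before the $i$th message is read, and that message has conditional mean $\mu$. Each summand therefore has the same expectation as the corresponding $Qa_t$. By Lemma 2, the average of $\mathbb E e_B$ over rounds is at most $\Delta^2+64/B+96\kappa(Q)^2$. Finally, $\|h_B-\mu\|^2\le2e_B+2\Delta^2$. ∎

Take $Q=P$. Once $T\ge B\rho/\bar\varepsilon$, the average squared error is $O(1/B)$, the worst-case error of a minibatch sent in the clear. Plain averaging of the same messages gives order $d/(B\bar\varepsilon)$ for $\varepsilon\le d$.

Alternatively, let $\pi$ be uniform on a public corpus of $S$ records. Suppose that some unknown reweighting $Q$ of the corpus matches the population gradients to within $\Delta$. Then $D_{\rm kl}(Q\|\pi)\le\log S$, and the proof of Lemma 2 uses only indices $j\le\sqrt{2\log S}+1$. The server needs $S$ gradient evaluations per round. For each user, it solves one convex problem whose objective is a sum of $O(S\sqrt{\log S})$ exponentials.

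## 4 Applications in federated learning

We now apply Algorithm 1 to $g_t=\nabla\ell(\theta_t;\cdot)$ and use $\hat g_t$ as the stochastic gradient.

**Corollary 1.** *The following $\varepsilon$-locally private methods satisfy the stated bounds in every dimension.*

*(i) Let $\ell(\cdot;x)$ be convex on $\mathbb B$. Run projected gradient descent from $\theta_1=0$ with stepsize $\eta=1/(2\sqrt n)$. The average iterate $\bar\theta$ satisfies*
$$\mathbb E L(\bar\theta)-\min_{\mathbb B}L\le\frac2{\sqrt n}+14\,\kappa(P).$$

*(ii) Let $\nabla L$ be $\lambda$-Lipschitz on $\mathbb R^d$, and let $L(\theta_1)-\inf L\le L_0$. Gradient descent with stepsize $\eta=\sqrt{L_0/(2\lambda n)}$ satisfies*
$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla L(\theta_t)\|^2\le\sqrt{\frac{32\lambda L_0}n}+49\,\kappa(P)^2.$$

*Proof.* (i) Let $\theta^\star$ minimize $L$. Expanding $\|\theta_{t+1}-\theta^\star\|^2$ and summing gives
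$$\sum_t\langle\hat g_t,\theta_t-\theta^\star\rangle\le\frac1{2\eta}+2\eta n=2\sqrt n.$$
By convexity, $\mathbb E[L(\theta_t)-L(\theta^\star)]\le\mathbb E\langle\hat g_t,\theta_t-\theta^\star\rangle+2\mathbb E\|b_t\|$. Average over $t$, then apply Theorem 1 and Jensen's inequality.

(ii) Smoothness and $\|\hat g_t\|\le 2$ give
$$\mathbb E[L(\theta_{t+1})\mid\mathcal F_{t-1}]\le L(\theta_t)-\frac\eta2\|\nabla L(\theta_t)\|^2+\frac\eta2\|b_t\|^2+2\lambda\eta^2.$$
Sum over $t$ and apply Theorem 1. ∎

The first term in (ii) is the usual rate of non-private stochastic gradient descent [14]. For $k$-bit records and $\varepsilon$ a fixed fraction of $k$, the second term is $O(n^{-1/2})$ for every population. The two terms then have the same order in $n$.

## 5 The price of protection

Fix a task of entropy $H$. We consider populations that are near the reference and whose records are hard to guess in advance:
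$$\mathcal P=\big\{P:\ D_{\rm kl}(P\|\pi)\le\rho,\ \ P(A_v)\le e^{-H/2}\text{ for all }v\big\}.$$
Define the minimax risk
$$\mathfrak M=\sup_\ell\ \inf_{\text{protocols}}\ \sup_{P\in\mathcal P}\Big(\mathbb E L(\hat\theta)-\min_{\mathbb B}L\Big).$$
The first supremum is over convex losses on $\mathbb B$ with subgradients in $\mathbb B$. The infimum is over all local protocols with $\hat\theta\in\mathbb B$ whose exposure is at most $p$ under every $P\in\mathcal P$.

**Theorem 3.** *There are numerical constants $H_0,c,C>0$ with the following property. Suppose that*
$$H\ge H_0,\qquad1\le\rho\le H,\qquad n\le e^{H/4},\qquad e^{-H/4}\le p\le1.$$
*Then for every $d$ we have $cr\le\mathfrak M\le Cr$, where*
$$r=\frac1{\sqrt n}+\min\left\{\frac1{\sqrt{np}},\ \sqrt{\frac d{nH}},\ \Big(\frac\rho{nH}\Big)^{1/4}\right\}.$$
*The lower bound holds already for a linear loss.*

*Proof of the upper bound.* Projected gradient descent with unbiased gradients of second moment at most $\Lambda$ has excess risk at most $\sqrt{\Lambda/n}$.

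For the first term in the minimum, let each user independently publish her record with probability $p/2$. An unpublished record is independent of the transcript, so the exposure is at most $p/2+e^{-H/2}\le p$. Weighting published gradients by $2/p$ gives $\Lambda=2/p$.

For the other two terms, take $\varepsilon=H/4$. By (2), every guess succeeds with conditional probability at most $e^{-H/4}\le p$. Using $Z_t$ directly as the gradient gives $\Lambda=8+128d/H$ by Lemma 1. Using $\hat g_t$ gives the bound of Corollary 1(i). ∎

The lower bound rests on a geometric fact. When records have unrelated high-dimensional gradients, a user's posterior mean gradient can be long only if her posterior has a large atom. Learning requires long posterior means, and a large atom is a successful guess.

### 5.1 Learning requires long posterior means

Take disjoint cells $C_1,\dots,C_N$ of positive $\pi$-mass and codewords $s_1,\dots,s_N\in\{\pm1\}^D$. Here $D\le d$, and we identify $\mathbb R^D$ with a coordinate subspace of $\mathbb R^d$. For $0<\delta\le1/2$ and $\omega\in[-\delta,\delta]^D$, let
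$$w_y(\omega)=\prod_{j=1}^D(1+\omega_js_{yj}).$$
The population $P_\omega$ draws a cell $Y$ with probability proportional to $w_Y(\omega)$ and then draws $X\sim\pi(\cdot\mid C_Y)$. Write $\mu(\omega)=\mathbb E_\omega s_Y$.

Use the loss $\ell(\theta;x)=-\langle\theta,s_y\rangle/\sqrt D$ for $x\in C_y$, and zero outside the cells. The excess risk of $\hat\theta$ is then
$$\big(\|\mu(\omega)\|-\langle\hat\theta,\mu(\omega)\rangle\big)/\sqrt D.\tag{5}$$

The next lemma combines the Fisher information argument of [6] with the integration by parts used in fingerprinting [13].

**Lemma 3.** *Let $\omega$ be uniform on $[-\delta,\delta]^D$. For any local protocol, put $\xi_i=\mathbb E_\omega[s_{Y_i}\mid\tau]-\mu(\omega)$ and $J=\sum_i\mathbb E\|\xi_i\|^2$. Then*
$$\frac{\mathbb E[\|\omega\|-\langle\hat\theta,\omega\rangle]}{\sqrt D}\ge\frac\delta2-\frac{\delta^2}2\sqrt{\frac JD}.$$

*Proof.* The function $f(\omega)=\mathbb E_\omega\hat\theta$ is a finite sum over the values of $Y_1,\dots,Y_n$, so it is smooth. A direct calculation gives
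$$\partial_j\log\mathbb P_\omega(Y=y)=\frac{s_{yj}-\mu_j(\omega)}{1-\omega_j^2}.$$
Conditioning on $\tau$, we find that $\partial_jf_j(\omega)=\mathbb E_\omega[\hat\theta_j\sum_i\xi_{ij}]/(1-\omega_j^2)$.

Integration by parts gives $\mathbb E[\omega_jf_j]=\frac12\mathbb E[(\delta^2-\omega_j^2)\partial_jf_j]$. Since $0\le(\delta^2-\omega_j^2)/(1-\omega_j^2)\le\delta^2$ and $\|\hat\theta\|\le1$,
$$\mathbb E\langle\hat\theta,\omega\rangle\le\frac{\delta^2}2\,\mathbb E\Big\|\sum_i\xi_i\Big\|.$$
For fixed $\omega$, the records are independent given $\tau$. Hence for $i\ne l$,
$$\mathbb E_\omega\langle\xi_i,\xi_l\rangle=\mathbb E_\omega\langle s_{Y_i}-\mu(\omega),s_{Y_l}-\mu(\omega)\rangle=0.$$
It follows that $\mathbb E\|\sum_i\xi_i\|\le\sqrt J$. Finally, $\mathbb E\|\omega\|\ge\mathbb E\|\omega\|_1/\sqrt D=\delta\sqrt D/2$. ∎

### 5.2 Long posterior means require exposure

Use the cells of Definition 2, and set
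$$D=\Big\lceil\min\big\{d,\ H/p,\ \sqrt{\rho nH}\big\}\Big\rceil,\qquad\delta=\frac1{250}\sqrt{\frac D{nH}}.$$
Each entry of the minimum is at least $1$. Therefore
$$D\le d,\qquad Dp\le2H,\qquad D\delta^2\le\rho/100,\qquad\delta\le1/2.\tag{6}$$
Call $\omega$ *good* if $P_\omega\in\mathcal P$ and $\|\mu(\omega)-\omega\|\le\delta\sqrt D/19$.

**Lemma 4.** *Under the conditions of Theorem 3, there are codewords with both of the following properties.*

*(i) Every probability vector $q$ on $\{1,\dots,N\}$ satisfies*
$$\Big\|\sum_yq_ys_y\Big\|^2\le128\big(D\max_yq_y+3\log N\big).$$

*(ii) A uniform $\omega$ is good with probability at least $1-e^{-H/2}$.*

A random code works; Appendix A.2 gives the proof. Part (i) holds for all $q$ at once, so it applies to protocols designed with knowledge of the code.

*Proof of the lower bound in Theorem 3.* Fix a protocol with exposure at most $p$ on $\mathcal P$. Under $P_\omega$, the onlooker can find each user's most probable cell and make a guess that succeeds on that whole cell. For good $\omega$, it follows that
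$$\sum_i\mathbb E_\omega\max_y\mathbb P_\omega(Y_i=y\mid\tau)\le np.$$
For other $\omega$, the sum is at most $n$.

A variance is at most a second moment, so $\mathbb E_\omega\|\xi_i\|^2\le\mathbb E_\omega\|\mathbb E_\omega[s_{Y_i}\mid\tau]\|^2$. Apply Lemma 4(i) to the posterior of $Y_i$. Using (6), $\log N\le6H$, and $e^{-H/2}\le p$, we get
$$J\le128n\big(D(p+e^{-H/2})+18H\big)\le2816\,nH.$$
By Lemma 3 and the choice of $\delta$, the variable $(\|\omega\|-\langle\hat\theta,\omega\rangle)/\sqrt D$ has mean at least $3\delta/8$.

This variable lies in $[0,2\delta]$. For good $\omega$, it differs from the excess risk (5) by at most $2\delta/19$. Some good $\omega$ therefore has expected excess risk at least
$$\frac{3\delta}8-2\delta e^{-H/2}-\frac{2\delta}{19}\ge\frac\delta4\ge\frac1{1000}\min\left\{\frac1{\sqrt{np}},\ \sqrt{\frac d{nH}},\ \Big(\frac\rho{nH}\Big)^{1/4}\right\}.$$

For the term $n^{-1/2}$, take instead $D=1$ and $\delta=1/(2\sqrt n)$, with $s_y=1$ on exactly half of the cells. Then $\mu(\omega)=\omega$ and $J\le n$. Also $dP_\omega/d\pi\le3$ and $D_{\rm kl}(P_\omega\|\pi)\le\delta^2+\log2\le1$, so $P_\omega\in\mathcal P$. Lemma 3 gives risk at least $1/(8\sqrt n)$. The harder of the two losses proves the theorem. ∎

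We can now state the threshold precisely.

**Corollary 2.** *Let $H\ge H_0$, $\rho=H$, $n\le e^{H/4}$, and $d\ge H\sqrt n$. There are numerical constants $c',C'>0$ such that the following hold for $0<\alpha\le c'$.*

*(i) Suppose $n\ge C'\alpha^{-4}$. Then every convex loss as above can be learned to excess risk $\alpha$ on $\mathcal P$, while each user's conditional probability of reconstruction is at most $e^{-H/4}$.*

*(ii) Suppose $n\le c'\alpha^{-4}$. Then there is a linear loss for which every local protocol with excess risk at most $\alpha$ on $\mathcal P$ exposes at least $c'\alpha^{-2}$ records in expectation, under some $P\in\mathcal P$.*

*Proof.* Part (i) is Corollary 1(i) with $\varepsilon=H/4$. For (ii), define $p$ by $np=c^2/(4\alpha^2)$. For small enough $c'$, we have $p\ge1/n\ge e^{-H/4}$ and $cn^{-1/4}>\alpha$. If $p\le1$, Theorem 3 shows that exposure at most $p$ forces risk at least $\min\{2\alpha,cn^{-1/4}\}>\alpha$. If $p>1$, the bound $c/\sqrt n>\alpha$ rules out every protocol. ∎

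The lower bounds also apply to finding stationary points. Replace the linear loss by $\frac12(\sqrt{1+\|\theta\|^2}-\langle\theta,s_y\rangle/\sqrt D)$. Then
$$2\nabla L(\theta)=\frac{\theta}{\sqrt{1+\|\theta\|^2}}-\frac{\mu(\omega)}{\sqrt D}.$$
The unit vector in the direction of $\theta$ thus has linear excess risk at most $4\|\nabla L(\theta)\|$. In the regime of Corollary 2 with $p\le n^{-1/2}$, the gradient norm $n^{-1/4}$ given by Corollary 1(ii) is therefore optimal.

### 5.3 Optimality at every privacy level

The same method shows that the dependence on $\rho$ and $\varepsilon$ in Corollary 1 is sharp for all $\varepsilon$. The next bound is essentially that of [6, 12], applied in a subspace of the right dimension.

**Proposition 1.** *For all $n$, $d$, $\varepsilon>0$, and $\rho\ge1$, there are a reference $\pi$ and a linear loss with the following property. Every $\varepsilon$-locally private protocol has, for some $P$ with $D_{\rm kl}(P\|\pi)\le\rho$, excess risk at least*
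$$\frac1{30}\min\left\{1,\ \sqrt{\frac d{n\bar\varepsilon}},\ \Big(\frac\rho{n\bar\varepsilon}\Big)^{1/4}\right\}.$$

*Proof.* Set
$$D=\big\lceil\min\{d,\sqrt{\rho n\bar\varepsilon}\}\big\rceil,\qquad \delta=\tfrac15\min\big\{1,\sqrt{D/(n\bar\varepsilon)},\sqrt{\rho/D}\big\}.$$
Let $\pi$ be uniform on $\{\pm1\}^D$, with singleton cells and $s_y=y$. Then $P_\omega$ is a product measure with mean $\omega$, and $D_{\rm kl}(P_\omega\|\pi)\le D\delta^2\le\rho$.

By (2), the relative entropy of each posterior from $P_\omega$ is at most $\min\{\varepsilon,(e^\varepsilon-1)^2\}\le3\bar\varepsilon$. Hoeffding's lemma and the Donsker–Varadhan inequality then give $\|\xi_i\|^2\le6\bar\varepsilon$. Lemma 3 yields risk at least $\delta/4$. The claim follows because either $D=1$ or $D\le2\sqrt{\rho n\bar\varepsilon}$. ∎

## 6 Discussion and conclusion

Theorem 3 supports the proposal of [8] to obtain protection from large-$\varepsilon$ local privacy. For worst-case convex losses, the only other local protocol worth considering is to publish a random subset of the records. The factor $d/\varepsilon$, on the other hand, is not the true cost for large models. That cost depends on the ratio $\rho/H$, which compares what the server does not know about the population with what the onlooker does not know about an individual.

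The main limitation is computational. Our server must integrate against reweightings of $\pi$. This is tractable for a public corpus, but it may take exponential time in general.

Sampling access to $\pi$ alone cannot avoid an exponential cost. In the proof of Proposition 1, take $D=d$ and $\delta=\frac15\min\{1,\sqrt{d/(n\bar\varepsilon)}\}$. Let the reference be the unknown mixture $(1-e^{-\rho}){\rm Unif}+e^{-\rho}P_\omega$, which is within relative entropy $\rho$ of the population. A sample of size at most $e^\rho/16$ from this mixture can be coupled to agree with a uniform sample with probability at least $15/16$. Since the excess risk is at most $2\delta$, a locally private protocol given such a sample still has risk at least $\delta/8$. It would be valuable to identify structured references for which the denoising is efficient.

Two further questions remain. Our onlooker, like that of [8], computes posteriors under the true distribution of the records, and we do not know whether the lower bound holds without this knowledge. We also have not treated secure aggregation or a central privacy layer, where the price may be different.

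## A Technical proofs

### A.1 Proof of Lemma 1

For every input, the density of $G$ relative to $\mathsf N(0,I_d)$ lies between $1-\beta$ and $1-\beta+\beta/\bar\Phi(\gamma)$. Both parameter choices make the ratio of these bounds equal to $e^\varepsilon$, which gives privacy. Since $\mathbb E[G\mid U,b]=bmU$ and $\mathbb E U=w$, the mechanism is unbiased.

Let $T$ be standard normal conditioned on $T\ge\gamma$. Concavity of $\log\bar\Phi$ gives, for all real $t$,
$$\log\mathbb E e^{tT}=\frac{t^2}2+\log\bar\Phi(\gamma-t)-\log\bar\Phi(\gamma)\le\frac{t^2}2+tm.$$
Given $(U,b)$, the part of $G$ orthogonal to $U$ is standard normal and independent of $\langle G,U\rangle$. Therefore
$$\mathbb E\big[e^{\langle u,G-bmU\rangle}\mid U,b\big]\le e^{\|u\|^2/2}.\tag{7}$$

**Case 1: $\varepsilon\ge\log3$.** Take $W=2bU$. By (7), the claimed bound holds with $4/m^2$ in place of $\sigma^2$. Since $m\ge\gamma$,
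$$e^\varepsilon=1+\sqrt{2\pi}\,m\,e^{\gamma^2/2}\le(1+\sqrt{2\pi}\,m)\,e^{m^2/2}.$$
Also $m\ge\sqrt{2/\pi}$, so $\varepsilon\le\sqrt{2\pi}\,m+m^2/2\le4m^2$. Hence $4/m^2\le16/\varepsilon$.

**Case 2: $\varepsilon<\log3$.** Take $W=w$ and write
$$M(w)-w=\frac{G-bmU}{\beta m}+\Big(\frac{bU}\beta-w\Big).$$
Here $m^2=2/\pi$. Apply (7) to the first term and then Hoeffding's lemma to the second. The claimed bound holds with $(\pi/2+1)/\beta^2$ in place of $\sigma^2$. Concavity of $\tanh$ gives $\beta\ge\varepsilon/(2\log3)$, so this quantity is at most $16/\varepsilon^2\le\sigma^2$.

In both cases, each coordinate of $M(w)-W$ has second moment at most $\sigma^2$. Thus $\mathbb E\|M(w)\|^2\le8+2d\sigma^2$. ∎

### A.2 Proof of Lemma 4

Draw the codewords independently and uniformly from $\{\pm1\}^D$. We show that (i) holds with probability at least $9/10$ and that (ii) holds with probability at least $1/2$.

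**Part (i).** We use the net argument for restricted isometries [5]. Let $h=\log N\ge1$ and $k=\lceil D/h\rceil$. For fixed unit vectors $a\in\mathbb R^D$ and $b\in\mathbb R^N$, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_yb_y\langle a,s_y\rangle>4\sqrt{D+h}\Big)\le e^{-8(D+h)}.$$
The operator norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. Taking such nets for every set of $\min\{k,N\}$ codewords gives at most $N^k9^{D+k}\le e^{5.4(D+h)}$ pairs $(a,b)$. So with probability at least $9/10$, every matrix of at most $k$ distinctly indexed codewords has norm at most $8\sqrt{D+h}$.

Sort the entries of $q$ in decreasing order and cut them into blocks of size $k$. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the sum of the preceding block. Therefore
$$\Big\|\sum_yq_ys_y\Big\|^2\le64(D+h)\big(\|q\|+k^{-1/2}\big)^2\le128(D+h)\big(\|q\|^2+1/k\big).$$
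Now use $\|q\|^2\le\max_yq_y\le1$ and $(D+h)/k\le2h$.

**Part (ii).** Fix $\omega$, and put $\Gamma=D\delta^2$. By (6), $\Gamma\le\rho/100\le H/100$. Over the random code, the pairs $(w_y,s_y)$ are i.i.d., with
$$\mathbb E w_y=1,\qquad\mathbb E[w_y(s_y-\omega)]=0,\qquad\mathbb E w_y^t\le\prod_j\cosh(t\omega_j)\le e^{t^2\Gamma/2}\quad(t>0).$$
Write $\bar w=N^{-1}\sum_yw_y$. Chebyshev's and Markov's inequalities give the following bounds, where the last row uses $t=20$.

| Event | Probability of failure is at most |
|---|---|
| $\bar w\ge19/20$ | $400e^{0.02H}/N$ |
| $N^{-1}\sum_yw_y^2\le e^{2\Gamma}+1/20$ | $400e^{0.08H}/N$ |
| $\Vert N^{-1}\sum_yw_y(s_y-\omega)\Vert\le\delta\sqrt D/20$ | $1600e^{0.02H}/(N\delta^2)$ |
| $\max_yw_y\le e^{H/2}/4$ | $4^{20}Ne^{-8H}$ |

Recall that $e^H/2\le N\le e^{6H}$ and $\delta^{-2}\le250^2He^{H/4}$. The failure probabilities therefore sum to at most $e^{-H/2}/2$ once $H\ge H_0$.

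Suppose all four events hold. The first and third give $\|\mu(\omega)-\omega\|\le\delta\sqrt D/19$.

The cells have equal mass and total mass at least $1/2$. Thus $dP_\omega/d\pi\le2\max_yw_y/\bar w\le e^{H/2}$, and so $P_\omega(A_v)\le e^{-H/2}$ for all $v$. By Jensen's inequality,
$$D_{\rm kl}(P_\omega\|\pi)\le\log2+\log\frac{N^{-1}\sum_yw_y^2}{\bar w^2}\le\log2+2\Gamma+\log\frac{1.05}{0.95^2}\le0.85+0.02\rho\le\rho.$$
Hence $\omega$ is good.

By Fubini's theorem, the expected fraction of $\omega$ that are not good is at most $e^{-H/2}/2$. Markov's inequality shows that (ii) holds with probability at least $1/2$. Some code therefore satisfies both (i) and (ii). ∎
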